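# When Hourly Chance Constraints Imply Daily Ones: Dimension-Free Thresholds for Subadditivity of Value-at-Risk under Gaussian and Student Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies when chance constraints imposed hour by hour on wind power output imply the same chance constraint on its total. Equivalently, it asks when the Value-at-Risk of a sum is at most the sum of the Values-at-Risk of its terms. For a Gaussian copula and marginals with increasing failure rates, we prove the implication at every risk level $\epsilon\le 0.24$, for all dimensions and correlation matrices. The constant cannot be raised to $0.271$. For a Gaussian copula and lognormal marginals with logarithmic standard deviations at most $\sigma$, the exact threshold is $1-\Phi(\sigma)$. Heavy tails are also covered. If the marginals are, above their medians, concave transforms of a Pareto law with tail index greater than one, there is a positive threshold that depends only on this index. The same holds for Student copulas with $\nu>1$ degrees of freedom, with a threshold that also depends on $\nu$. For tail index one, no positive threshold exists. When both tails of each marginal satisfy the assumptions and the risk level is below the threshold, a linear chance constraint with unknown correlations has an exact linear programming reformulation.**

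***Index Terms*—Chance-constrained Optimization, Wind Power, Value-at-Risk, Copula, Ehrhard Inequality.**

## NOMENCLATURE

**A. Indices and Parameters**

- $t$: Index of a random quantity, such as an hour, $t=1,\ldots,n$.
- $\epsilon,\ \beta$: Risk level and required share of wind power.
- $\Sigma,\ \nu$: Correlation matrix and degrees of freedom of the copula.
- $\gamma$: Tail shape parameter (reciprocal of the tail index).

**B. Random Quantities and Functions**

- $w_t$: Wind power output with index $t$.
- $V_t(u)$: Value-at-Risk of $w_t$, that is, $\inf\{v:\Pr(w_t>v)\le u\}$.
- $N$: A standard normal variable, with density $\varphi$ and distribution function $\Phi$.
- $\bar\Phi,\ \lambda$: The functions $1-\Phi$ and $\varphi/\bar\Phi$.
- $z_+$: The positive part of $z$.

**C. Decision Variables**

- $Q_t^W$: Wind power committed in hour $t$.
- $x_t,\ b$: Coefficients and right-hand side of a linear constraint.

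## I. INTRODUCTION

Probabilistic wind power forecasts are usually issued as separate quantiles for each hour and site. Operating requirements, however, often concern sums, such as daily energy, line flows, and ramps. The distribution of a sum depends on correlations that the forecast does not provide. An operator therefore needs to know what the marginal quantiles alone can guarantee.

Wang, Guan, and Wang [1] introduced three chance-constrained policies for wind utilization in unit commitment. Policy 1 constrains the daily total, Policy 2 each hour separately, and Policy 3 all hours jointly. They state that each policy is more restrictive than the previous one, and they describe their normal model as one of many possible wind distributions. Policy 3 always implies Policy 2. The step from Policy 2 to Policy 1 is subadditivity of Value-at-Risk, which can fail [2]. It holds in the normal model for $\epsilon\le1/2$. But wind power is skewed, and a standard model joins non-normal marginals by a Gaussian copula [3].

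Subadditivity has been studied extensively. It holds for elliptical distributions when $\epsilon\le 1/2$ [4], but these force all marginals to have the same symmetric shape. Ibragimov [5] treated independent symmetric risks. Székely and Bakirov [6] proved a corresponding bound for squares of centered Gaussian variables at risk levels up to about $0.215$. Other results are asymptotic, with the model fixed and $\epsilon\to0$. They cover regularly varying tails [7], heterogeneous tails [8], and lognormal portfolios [9]. In the opposite direction, risks with infinite mean can be superadditive at all levels [10], [11]. Under arbitrary dependence, the bounds of Vovk and Wang [12] apply, but they inflate the risk level. For exponential marginals the factor is $e$, and it cannot be improved uniformly in the dimension.

In this paper, we remove the inflation for Gaussian copulas and for Student copulas with $\nu>1$. Under a concavity condition on the upper tails, subadditivity holds exactly below a threshold that does not depend on the dimension, the correlations, or the weights. The marginals may all be different, and any tail index greater than one is allowed. For Gaussian copulas with increasing failure rates, the threshold covers the levels $10\%$, $15\%$, and $20\%$ used in [1]. To our knowledge, such uniform thresholds have not appeared in the literature.

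The main tool is Ehrhard's inequality [13]. Its use to turn a moment bound into a quantile bound is due to Kwapień [14] for the mean. For exponential moments it is due to Gozlan, Madiman, Roberto, and Samson [15], who also credit van Handel. Lemma 1 below is a version of their argument, and sufficiency in the lognormal case follows quickly from [15]. The other cases need further steps: a cubic comparison for increasing failure rates, a second application of Ehrhard's inequality under a shifted measure for heavy tails, and a monotone ratio property for Student copulas.

Section II gives the model, and Section III states the results. Section IV develops the method and treats light tails under a Gaussian copula. Section V gives a numerical illustration, and Section VI concludes. The longer proofs are in the appendices.

## II. MATHEMATICAL FORMULATION

### A. Chance Constraint Description

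Let $w_t$ be the total wind power output in hour $t$, and let $\beta>0$. Policies 1 and 2 of [1] are, respectively,

$$\Pr\Big(\beta\sum_t w_t\le\sum_t Q_t^W\Big)\ge1-\epsilon,\tag{1}$$

$$\Pr(\beta w_t\le Q_t^W)\ge1-\epsilon\qquad(t=1,\ldots,n).\tag{2}$$

Constraint (2) says that $Q_t^W\ge\beta V_t(\epsilon)$. It implies (1) whenever

$$\Pr\Big(\sum_t x_tw_t\le\sum_t x_tV_t(\epsilon)\Big)\ge1-\epsilon\qquad\text{for all }x\ge0.\tag{3}$$

Some assumption on dependence is necessary. Let $w_1$ be uniform on $[0,1]$, and let $\epsilon<\delta<2\epsilon\le 1$. Put $w_2=2-\delta-w_1$ if $w_1>1-\delta$, and $w_2=w_1$ otherwise. Then $w_2$ is also uniform, but $w_1+w_2>2(1-\epsilon)$ with probability $\delta>\epsilon$.

### B. Dependence Model

Write $N_t=u_t^\top\xi$, where $\xi$ is a standard Gaussian vector and the $u_t$ are unit vectors. Their correlation matrix $\Sigma$ is arbitrary and may be singular.

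For a *Gaussian copula* ($\nu=\infty$), put $Z_t=N_t$. For a *Student copula*, put $Z_t=N_t/R$, where $R>0$ and $\nu R^2$ is an independent chi-square variable with $\nu$ degrees of freedom. Let $f_\nu$, $S_\nu$, and $\lambda_\nu=f_\nu/S_\nu$ be the density, survival function, and failure rate of $Z_t$. The model is

$$w_t=V_t(S_\nu(Z_t)).$$

Throughout, $q$ is defined by $S_\nu(q)=\epsilon$.

### C. Marginal Distributions

Put $\theta_0(u)=\ln(1/u)$, and $\theta_\gamma(u)=u^{-\gamma}$ for $\gamma>0$. We say that $w_t$ is of *class $\gamma$* if $V_t(u)$ is a concave function of $\theta_\gamma(u)$ for $0<u\le1/2$. This is van Zwet's convex transform order [16], restricted to the upper half of the distribution. Nothing is assumed below the median.

The classes grow with $\gamma$. A Pareto law with tail index $1/\gamma$ is of class $\gamma$.

We say that $w_t$ has *increasing failure rate* (IFR) if $V_t(u)$ is concave in $\ln(1/u)$ on all of $(0,1)$. Every law with a log-concave density is IFR. Examples are truncated normal laws, and beta, gamma, and Weibull laws with shape parameters at least one. Capping at rated power preserves IFR. Censoring an IFR law at zero gives class $0$ if its median is nonnegative.

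## III. THRESHOLDS FOR AGGREGATION

### A. Sufficient Risk Levels

**Theorem 1:** *Under a Gaussian copula, (3) holds for every $n$ and $\Sigma$ in each of the following cases.*

(a) *All marginals are IFR, and $\epsilon\le0.24$.*

(b) *All marginals are of class $0$, and $\epsilon\le0.1$.*

(c) *All marginals are lognormal with logarithmic standard deviations at most $\sigma$, and $\epsilon\le\bar\Phi(\sigma)$.*

(d) *All marginals are of class $1/4$, and $\epsilon\le0.01$.*

(e) *All marginals are of class $\gamma<1$, and $\epsilon\le\epsilon_0(\gamma)$, where $\epsilon_0(\gamma)>0$ depends only on $\gamma$.*

*Proof:* See Section IV for (a)–(c) and Appendix A for (d) and (e). ∎

**Theorem 2:** *Under a Student copula, (3) holds for every $n$ and $\Sigma$ in each of the following cases.*

(a) *All marginals are of class $0$, $\nu>2$, and $\epsilon\le S_\nu\big(2\sqrt{\nu/(\nu-2)}\big)$.*

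(b) *All marginals are of class $\gamma<1$, $\nu>1$, and $\epsilon\le\epsilon_0(\gamma,\nu)$, where $\epsilon_0(\gamma,\nu)>0$ depends only on $\gamma$ and $\nu$.*

*Proof:* See Appendix B. ∎

The level in Theorem 2(a) is about $2.0\%$ for $\nu=3$ and $2.4\%$ for $\nu=4$.

### B. Limits of Aggregation

**Theorem 3:** *In each of the following cases, (3) fails for $n=2$, equal weights, and some correlation close to one.*

(a) *Gaussian copula, identical exponential marginals, and any $\epsilon\in[0.271,1)$.*

(b) *Gaussian copula, identical lognormal marginals with parameter $\sigma>0$, and any $\epsilon\in(\bar\Phi(\sigma),1)$.*

(c) *Gaussian copula or Student copula with $\nu>1$, identical Pareto marginals with tail index at most one, and any $\epsilon\in(0,1)$.*

*Proof:* See Appendix C. ∎

Thus, for these copulas, class $\gamma$ has a positive uniform threshold if and only if $\gamma<1$.

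### C. Consequences

**Corollary 1:** *If the hourly wind totals and $\epsilon$ satisfy one of the cases of Theorem 1 or 2, then Policy 2 implies Policy 1, over the whole horizon and over each subset of hours.*

*Proof:* Apply (3) with $x_t\in\{0,\beta\}$. ∎

The next result allows coefficients of either sign, as in a line flow or ramping constraint. Put $\overline w_t=V_t(\epsilon)$, and let $-\underline w_t$ be the Value-at-Risk of $-w_t$ at level $\epsilon$.

**Corollary 2:** *Fix the marginals, $\nu$, and $\epsilon<1/2$. Suppose that one case of Theorem 1 or 2 applies to all the variables $w_t$ and $-w_t$. Then, for $x\in\mathbb R^n$ and $b\in\mathbb R$,*

$$\inf_\Sigma\Pr\Big(\sum_tx_tw_t\le b\Big)\ge1-\epsilon
\quad\Longleftrightarrow\quad
\sum_t\max\{x_t\underline w_t,\ x_t\overline w_t\}\le b.\tag{4}$$

*In particular, (4) holds for Gaussian copulas, log-concave marginal densities, and $\epsilon\le0.24$.*

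*Proof:* Replace $(w_t,Z_t)$ by $(-w_t,-Z_t)$ whenever $x_t<0$. This preserves the copula family, so (3) gives sufficiency. For necessity, choose $\Sigma$ so that the new variables $Z_t$ are all equal. The sum is then comonotone, and its Value-at-Risk equals the sum in (4). ∎

When $x$ and $b$ are affine in the decisions, (4) can be added to a unit commitment model without scenarios or new binary variables. It is the robust constraint for the box $\prod_t[\underline w_t,\overline w_t]$. This box may contain $w$ with arbitrarily small probability, yet each constraint protected against it holds with probability at least $1-\epsilon$.

Theorem 1(a) also has a statistical form. Let $p_t=\bar\Phi(N_t)$ be one-sided p-values of arbitrarily correlated Gaussian statistics, and let $a_t\ge0$ sum to one. Taking $w_t=\ln(1/p_t)$ gives

$$\Pr\Big(\prod_tp_t^{a_t}<\epsilon\Big)\le\epsilon\qquad(\epsilon\le0.24).$$

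The factor $e$ of [12] is therefore unnecessary in this setting.

## IV. METHODS TO PROVE THE THRESHOLDS

We use three known facts. In the first two, $F$ is a real function of $\xi$ and $\zeta(y)=\Phi^{-1}(\Pr(F\le y))$.

- **(E)** If $F$ is convex, then $\zeta$ is concave (Ehrhard [13]).
- **(I)** If $F$ is $L$-Lipschitz, then $\zeta(y+s)\ge\zeta(y)+s/L$ for $s\ge0$ (Gaussian isoperimetry [17]).
- **(M)** The function $\lambda$ is convex, $\lambda'(z)=\lambda(z)(\lambda(z)-z)\in(0,1)$, and $\lambda(z)<z+1/z$ for $z>0$ (see [18]).

### A. Reduction to One Function

Call a function $G$ a *majorant* if there are constants $c_t\ge0$ with

$$w_t\le V_t(\epsilon)+c_t\big(G(Z_t)-G(q)\big)\qquad(t=1,\ldots,n).$$

For a majorant $G$, inequality (3) follows from

$$\Pr\Big(\sum_ta_tG(Z_t)\le G(q)\Big)\ge1-\epsilon\tag{5}$$

with $a_t$ proportional to $x_tc_t$. If all $x_tc_t$ vanish, (3) is immediate. We discard zero weights, and assume from now on that $a_t>0$ and $\sum_ta_t=1$.

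Let $\epsilon<1/2$, and put $g(z)=\theta_\gamma(S_\nu(z))$. Four majorants will be used.

*1) Class $\gamma$:* We have $w_t\le V_t(S_\nu((Z_t)_+))$. The right side is a nondecreasing concave function of $g((Z_t)_+)$. Its supporting line at $g(q)$ shows that $G(z)=g(z_+)$ is a majorant.

*2) Class $0$:* Craig's formula [19] states that

$$\bar\Phi(y)=\frac1\pi\int_0^{\pi/2}e^{-y^2/(2\sin^2\vartheta)}\,d\vartheta\qquad(y\ge0).$$

Hence $S_\nu(z)$ is a mixture of exponential functions of $z^2$ for $z\ge 0$, and is log-convex in $z^2$. So $g=-\ln S_\nu$ is concave in $z^2$. A second supporting line shows that $G(z)=z_+^2$ is a majorant.

*3) IFR marginals, Gaussian copula:* Here $g=-\ln\bar\Phi$ is itself a majorant. Put $m=\sqrt6$ and $v(z)=z+2/(z+m)$, which is positive for $z>-m$. Direct calculation gives

$$\Big(\bar\Phi-\frac{\varphi}{v}\Big)'=-\frac{\varphi\,(v^2-zv-v')}{v^2}=-\frac{\varphi\,z^2}{v^2(z+m)^2}\le0.$$

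The function in parentheses vanishes at infinity, so it is nonnegative and $\lambda\le v$. Therefore

$$g''/g'=\lambda-z\le2/(z+m).$$

This says that $g$ is concave in $(z+m)^3$ for $z\ge-m$. For $z<-m$ we have $g(z)\le g(-m)$. Thus $G(z)=(z+\sqrt6)_+^3$ is a majorant.

*4) Lognormal marginals, Gaussian copula:* If $0\le\sigma_t\le\sigma$, then $e^{\sigma_tz}$ is nondecreasing and concave in $e^{\sigma z}$. Thus $G(z)=e^{\sigma z}$ is a majorant.

### B. From a Moment to a Quantile

**Lemma 1:** *Let $F$ be a convex, $1$-Lipschitz function of $\xi$. Let $\chi\ge0$ be convex, nondecreasing, nonconstant, and of at most exponential growth. If $E\chi(F)\le E\chi(N)$, then*

$$\Pr(F\le y)\ge\Phi(y)\qquad\text{for all }y\ge q_\chi:=\frac{E[N\chi'(N)]}{E\chi'(N)}.$$

*Proof:* Let $h(z)=\inf\{y:\Pr(F\le y)\ge\Phi(z)\}$, so that $h(N)$ has the law of $F$. By (E), $h$ is convex. By (I), $h(z)-z$ is nonincreasing. Convexity of $\chi$, followed by Jensen's inequality for the density proportional to $\chi'\varphi$, gives

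$$0\ge E[\chi(h(N))-\chi(N)]\ge E[\chi'(N)(h(N)-N)]\ge\big(h(q_\chi)-q_\chi\big)E\chi'(N).$$

Hence $h(y)\le y$ for all $y\ge q_\chi$. ∎

### C. Proof of Theorem 1(a)–(c)

For $G(z)=(z+m)_+^k$ with $k\ge1$, and for $G(z)=e^{\sigma z}$, define respectively

$$F=\Big(\sum_ta_t(N_t+m)_+^k\Big)^{1/k}-m,\qquad F=\frac1\sigma\ln\sum_ta_te^{\sigma N_t}.\tag{6}$$

Both functions are convex. They are $1$-Lipschitz in the maximum norm of $(N_t)$, and hence in $\xi$. Also $G(F)=\sum_ta_tG(N_t)$, so $EG(F)=EG(N)$. Lemma 1 gives (5) whenever $q\ge q_G$.

For $G(z)=(z+m)_+^3$ with $m=\sqrt6$, integration by parts gives

$$q_G=\frac{2E(N+m)_+}{E(N+m)_+^2}=\frac{2(m\Phi(m)+\varphi(m))}{7\Phi(m)+m\varphi(m)}<0.701<\Phi^{-1}(0.76).$$

For $G(z)=z_+^2$ we have $q_G=\sqrt{\pi/2}<\Phi^{-1}(0.9)$. For $G(z)=e^{\sigma z}$ we have $q_G=\sigma$. These three values prove (a), (b), and (c). ∎

## V. NUMERICAL ILLUSTRATION

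Consider $24$ hours with identical IFR marginals and unknown correlations. Table I lists three hourly values of $Q_t^W/\beta$ that guarantee Policy 1. The union bound uses the quantile at $\epsilon/24$, and the bound of [12] uses $\epsilon/e$. Both allow any copula. Theorem 1(a) uses $\epsilon$ and assumes a Gaussian copula. Its value cannot be lowered, because it is attained under perfect correlation. All entries come from closed-form quantiles.

**TABLE I. SUFFICIENT HOURLY COMMITMENT (UNIT SCALE)**

| Marginal | $\epsilon$ | Union bound | Bound of [12] | Theorem 1(a) |
|---|---|---|---|---|
| Exponential | 10% | 5.48 | 3.30 | 2.30 |
| Exponential | 20% | 4.79 | 2.61 | 1.61 |
| Weibull, shape 2 | 10% | 2.34 | 1.82 | 1.52 |
| Weibull, shape 2 | 20% | 2.19 | 1.62 | 1.27 |

## VI. CONCLUSION

Under Gaussian copulas and Student copulas with $\nu>1$, marginals of class $\gamma$ have a dimension-free subadditivity threshold exactly when $\gamma<1$. Below this threshold, hourly wind utilization constraints imply the daily one without any correction of the risk level.

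Some questions remain. The exact Gaussian threshold for IFR marginals is only located between $0.24$ and $0.271$, and the thresholds in Theorems 1(e) and 2(b) were not evaluated. The theorems also compare a sum only with its individual terms, so they do not assert that Value-at-Risk is convex in the weights. In particular, if the copula is specified for individual farms, the quantiles must be taken for each farm and hour.

## APPENDIX A
## PROOF OF THEOREM 1(d) AND (e)

Since the classes are nested, we may assume $0<\gamma<1$. We prove (5) for $G(z)=\bar\Phi(z_+)^{-\gamma}$. Define

$$\sigma=q-0.8,\qquad\kappa=\frac{\gamma\lambda(q)}{\sigma},\qquad\ell(s)=\frac{G(q+s)}{G(q)},\qquad\psi(s)=e^{-\sigma s}\Big(1+\frac{\ell(s)-1}{\kappa}\Big).$$

The function $\ell$ is convex and nondecreasing, with $\ell(0)=1$ and $\ell'(0)=\kappa\sigma$. It equals $(2\epsilon)^\gamma$ for $s\le-q$. For $s>-q$,

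$$\ell''(s)/\ell'(s)=K(q+s),\qquad K(z)=(1+\gamma)\lambda(z)-z.$$

By (M), $K$ is convex and tends to infinity as $z\to\infty$. Also $K(q)\le\kappa\sigma+1/q$, and

$$\ell(s)\le e^{\kappa\sigma s+\gamma s^2/2}\qquad(s\ge0).\tag{7}$$

We assume

$$K(0)<\sigma,\qquad K(q)<\sigma,\qquad(2\epsilon)^\gamma\le1-\kappa.\tag{8}$$

Then $\gamma\le\kappa<1$. Conditions (8) hold for all small $\epsilon$, because $\kappa\to\gamma$. They also hold for $\gamma=1/4$ and $\epsilon\le0.01$. In that case $q>2.3$, $\sigma>1.5$, $1/4\le\kappa\le1/2$, and $K(0)<1$.

*Step 1: The shape of $\psi$.* Put $r(s)=e^{\sigma s}\psi'(s)$. Then $r(0)=0$, and for $s>-q$,

$$r'(s)=\ell'(s)\,\big(K(q+s)-\sigma\big)/\kappa.$$

By (8) and convexity of $K$, the function $r$ decreases up to some positive point and increases afterwards. Moreover, $\psi(s)\to\infty$ as $s\to\infty$. Hence there is $s_1>0$ such that $\psi$ increases on $(-q,0)$, decreases on $(0,s_1)$, and increases on $(s_1,\infty)$. For $s\le-q$, (8) gives $\psi(s)\le0$. Therefore

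$$\psi(s)\le\psi(0)=1\qquad(s\le0).\tag{9}$$

*Step 2: A convex function.* Let $F$ be the unique solution of

$$\sum_ta_t\,\ell(N_t-F)=1.\tag{10}$$

This is a shortfall functional in the sense of [20]. Its epigraph $\{(\xi,c):\sum_ta_t\ell(N_t-c)\le1\}$ is convex. It is monotone in $(N_t)$ and commutes with adding a common constant, so it is $1$-Lipschitz. The event in (5) is $\{F\le q\}$.

Take $\chi(z)=(e^{\sigma(z-\sigma)}-1)_+$. Then $q_\chi=\sigma+\sqrt{2/\pi}<q$. By Lemma 1, it remains to prove $E\chi(F)\le E\chi(N)$.

Put $X_t=N_t-F$, $Y_t=N_t-\sigma$, $M_t=\min\{X_t,Y_t\}$, and

$$d_t=(e^{\sigma Y_t}-1)_+-\mathbb 1_{\{X_t<Y_t\}}\big(e^{\sigma Y_t}\psi(X_t)-1\big).$$

Since $Y_t-X_t=F-\sigma$, equation (10) gives

$$\sum_ta_td_t=\sum_ta_t\chi(N_t)-\chi(F).$$

It is therefore enough to show that $Ed_t\ge0$ for each $t$. We claim that

$$d_t\ge e^{\sigma Y_t}\big(1-\psi(M_t)\big)\mathbb 1_{\{M_t>0\}}.\tag{11}$$

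If $X_t<Y_t$, then $d_t\ge e^{\sigma Y_t}(1-\psi(X_t))$, and (9) covers the case $X_t\le0$. If $X_t\ge Y_t$, use $\psi(s)\ge e^{-\sigma s}$ for $s\ge0$. This proves (11).

*Step 3: A shifted measure.* Fix $t$ and write $M=M_t$, $Y=Y_t$. By (10), $M$ is bounded above. Let $\Pr'$ have density $e^{\sigma N_t-\sigma^2/2}$ with respect to $\Pr$. Under $\Pr'$, the vector $\xi-\sigma u_t$ is standard Gaussian and $Y$ is standard normal. Put $S(s)=\Pr'(M\ge s)$. By (11) and Fubini's theorem, it suffices to prove

$$\int_0^\infty\psi'(s)S(s)\,ds\le0.\tag{12}$$

Write $S(s)=\bar\Phi(\eta(s))$. The function $M$ is concave and $2$-Lipschitz. Applying (E) and (I) to $-M$ shows that $\eta$ is convex, with $\eta'\ge1/2$ almost everywhere on its finite domain. Also $\eta(s)\ge s$, because $M\le Y$. Hence the failure rate of $M$ satisfies

$$-S'(s)/S(s)=\lambda(\eta(s))\,\eta'(s)\ge\lambda(s)\,\eta'(s)\tag{13}$$

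almost everywhere on $\{S>0\}$.

Suppose that $M_0>0$ is a variable with survival function $S_0>0$, whose failure rate is at most (13) wherever $s>0$ and $S(s)>0$. Then $S/S_0$ is nonincreasing on $(0,\infty)$. The sign pattern of $\psi'$ gives

$$\int_0^\infty\psi'S\,ds\le\frac{S(s_1)}{S_0(s_1)}\int_0^\infty\psi'S_0\,ds=\frac{S(s_1)}{S_0(s_1)}\big(E\psi(M_0)-1\big).$$

So (12) follows if we find such an $M_0$ with $E\psi(M_0)\le1$.

*Step 4: Part (d).* Take $M_0=2|N|$. Its failure rate is $\lambda(s/2)/2\le\lambda(s)/2$, as required. By (7) with $\gamma=1/4$, and since $e^{-u^2/2}\ge1-u^2/2$,

$$\begin{aligned}
E\psi(M_0)&\le\sqrt{\frac2\pi}\int_0^\infty e^{-2\sigma u}\Big[\frac{e^{2\kappa\sigma u}}{\kappa}-\Big(\frac1\kappa-1\Big)\Big(1-\frac{u^2}2\Big)\Big]du\\
&=\sqrt{\frac2\pi}\,\frac1{2\sigma}\Big[1+\frac1{1-\kappa}+\frac{1/\kappa-1}{4\sigma^2}\Big]\le\frac{10}9\sqrt{\frac2\pi}<1.
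\end{aligned}$$

This proves (d).

*Step 5: Part (e).* We first obtain a crude bound, which is the one available under arbitrary dependence [12]. For $v\ge1-\gamma\ge(2\epsilon)^\gamma$ we have $\Pr(\ell(N-q)>v)=\epsilon v^{-1/\gamma}$. Markov's and Jensen's inequalities give

$$\Pr(F>q)\le\gamma^{-1}E\big(\ell(N-q)-(1-\gamma)\big)_+=(1-\gamma)^{-1/\gamma}\epsilon.$$

If $-1\le Y\le0$ and $F\le q$, then $M=Y-(F-\sigma)_+\ge-2$. On $\{Y\le0\}$, the density of $\Pr'$ is at most $e^{\sigma^2/2}$. Therefore

$$S(-2)\ge\Phi(0)-\Phi(-1)-(1-\gamma)^{-1/\gamma}e^{\sigma^2/2}\epsilon.$$

The last term tends to zero as $\epsilon\to0$, since $\epsilon\le e^{-q^2/2}$. Thus $S(-2)\ge\bar\Phi(1)$, that is, $\eta(-2)\le1$, once $\epsilon$ is small in terms of $\gamma$.

Convexity of $\eta$ and $\eta(s)\ge s$ now give $\eta'(s)\ge(s-1)/(s+2)$. For $s>3$, the failure rate (13) is therefore at least

$$s(s-1)/(s+2)\ge s-3.$$

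We may take $S_0(s)=\exp(-(s-3)_+^2/2)$. Then $M_0\ge3$, and (7) gives

$$E\psi(M_0)\le\gamma^{-1}e^{-3\sigma(1-\kappa)}\,Ee^{\gamma M_0^2/2}.$$

The last expectation is finite because $\gamma<1$, so the bound tends to zero as $\epsilon\to0$. Every restriction on $\epsilon$ depended only on $\gamma$. This proves (e). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Fix $1\le k<\nu$. Let $q_k$ be the constant $q_\chi$ of Lemma 1 for $\chi(z)=z_+^k$. For $q>0$, put $\omega(y)=y^{\nu-k}e^{-\nu y^2/(2q^2)}$ and

$$I(y_0)=\int_{y_0}^\infty y^{k-1}(y-y_0)\varphi(y)\big(\omega(y)-\omega(y_0)\big)\,dy.$$

**Lemma 2:** *If $I(y_0)\ge0$ for every $y_0\in(0,q_k]$, then (5) holds for $G(z)=z_+^k$ under the Student copula.*

*Proof:* Let $F$ be the first function in (6) with $m=0$. Put $D(y)=\Pr(F\le y)-\Phi(y)$. Inequality (5) says that $ED(qR)\ge0$. The density of $qR$ is proportional to $y^{k-1}\omega(y)$, so we must show that

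$$\int_0^\infty y^{k-1}\omega(y)D(y)\,dy\ge0.$$

Since $EF^k=EN_+^k$, we know that

$$\int_0^\infty y^{k-1}D(y)\,dy=0.\tag{14}$$

For $y>0$, the function $\Delta(y)=\Phi^{-1}(\Pr(F\le y))-y$ is finite. It is concave by (E) and nondecreasing by (I). Lemma 1 gives $\Delta\ge0$ on $[q_k,\infty)$. By (14), $\Delta$ has a zero $y_0\in(0,q_k]$. Then $D\le0$ on $(0,y_0)$.

For $y>y_0$, consider

$$J(y):=\frac{D(y)}{(y-y_0)\varphi(y)}=\frac{\Delta(y)}{y-y_0}\int_0^1e^{-sy\Delta(y)-s^2\Delta(y)^2/2}\,ds.$$

Both factors on the right are nonnegative and nonincreasing, so $J$ is too.

The function $\omega$ is strictly unimodal, and $I(y_0)\ge0$ forces $y_0$ to lie to the left of its mode. Hence there is $y_1>y_0$ such that $\omega\ge\omega(y_0)$ exactly on $[y_0,y_1]$. Subtract $\omega(y_0)$ times (14), and discard the nonnegative contribution of $(0,y_0)$. This gives

$$\int_0^\infty y^{k-1}\omega D\,dy\ge\int_{y_0}^\infty J(y)\,y^{k-1}(y-y_0)\varphi(y)\big(\omega(y)-\omega(y_0)\big)\,dy\ge J(y_1)I(y_0)\ge0.\qquad∎$$

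*Proof of Theorem 2(a):* Use the majorant $z_+^2$. Then $k=2$ and $y_0\le\sqrt{\pi/2}$. Let $Y$ have density $y(y-y_0)\varphi(y)/\bar\Phi(y_0)$ on $(y_0,\infty)$. We need $E\omega(Y)\ge\omega(y_0)$.

Let $U$ have the law of $N-y_0$ given $N>y_0$, and put $\mu=EU=\lambda(y_0)-y_0$. Then $EU^2=1-y_0\mu$. Integration by parts gives

$$EY^2-y_0^2=3+y_0\mu,\qquad E\ln\frac{Y}{y_0}=E\Big[\ln\Big(1+\frac U{y_0}\Big)+\frac U{y_0+U}\Big].$$

We have $\ln(1+U/y_0)\ge2U/(2y_0+U)$. For $c>0$, the Cauchy–Schwarz inequality gives $E[U/(c+U)]\ge\mu^2/(c\mu+EU^2)$. Consequently,

$$E\ln\frac Y{y_0}\ge\frac{2\mu^2}{1+y_0\mu}+\mu^2=\frac{\mu^2(3+y_0\mu)}{1+y_0\mu}.$$

By Jensen's inequality, $E\omega(Y)\ge\exp E\ln\omega(Y)$. This is at least $\omega(y_0)$ provided that

$$\frac{\nu-2}{\nu}\,q^2\ge\frac1{2\mu^2}+\frac{y_0}{2\mu}.$$

By (M), $\mu$ decreases in $y_0$. Its value at $\sqrt{\pi/2}$ is $0.478\ldots$, so the right side is less than $4$. The left side is at least $4$ by assumption. ∎

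*Proof of Theorem 2(b):* Assume $0<\gamma<1$, and choose $k$ with $\max\{1,\gamma\nu\}<k<\nu$. For $g=S_\nu^{-\gamma}$,

$$\frac{g''(z)}{g'(z)}=(1+\gamma)\lambda_\nu(z)-\frac{(\nu+1)z}{\nu+z^2}.\tag{15}$$

Since $z\lambda_\nu(z)\to\nu$, we have $zg''/g'\to\gamma\nu-1<k-1$. Thus $g$ is concave in $z^k$ on some interval $[z_1,\infty)$ with $z_1>0$. For $q>z_1$ and $z\ge z_1$, it follows that

$$g(z_+)\le g(q)+\frac{g'(q)}{kq^{k-1}}\,(z_+^k-q^k).$$

For every $z$, the right side is at least $g(q)(1-\gamma q\lambda_\nu(q)/k)$, which tends to infinity with $q$. For large $q$ the inequality therefore holds for all $z$, and $z_+^k$ is a majorant.

Finally, $I(y_0)$ is jointly continuous in $y_0\in[0,q_k]$ and $q^{-2}\ge0$. It is strictly positive at $q^{-2}=0$, where $\omega(y)=y^{\nu-k}$ is increasing. By compactness, Lemma 2 applies for all large $q$. All choices depended only on $\gamma$ and $\nu$. ∎

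## APPENDIX C
## PROOF OF THEOREM 3

Let $(A,B)$ be a standard bivariate normal or Student pair with identity correlation matrix and density $f$. For small $s>0$, put

$$Z_1=\sqrt{1-s^2}\,A+sB,\qquad Z_2=\sqrt{1-s^2}\,A-sB.$$

Let $w_t=g(Z_t)$, where $g$ is smooth and $g'>0$. Define $p(y)$ by

$$g(p(y)+y)+g(p(y)-y)=2g(q).$$

Monotonicity gives $|p(y)-q|\le|y|$. The implicit function theorem gives

$$p(y)=q-\frac{g''(q)}{2g'(q)}\,y^2+o(y^2).$$

In particular, $|p(y)-q|\le Cy^2$ for all $y$ and some constant $C$. The event $\{w_1+w_2\le2g(q)\}$ is $\{A\le p(sB)/\sqrt{1-s^2}\}$.

For $\nu>1$, the function $(1+y^2)\sup_zf(z,y)$ is integrable in $y$. Dominated convergence therefore yields

$$\lim_{s\to0}\frac{\Pr(w_1+w_2\le2g(q))-(1-\epsilon)}{s^2}=\frac{f_\nu(q)}2\Big(q-\frac{g''(q)}{g'(q)}E[B^2\mid A=q]\Big).\tag{16}$$

The conditional expectation equals $1$ in the Gaussian case and $(\nu+q^2)/(\nu-1)$ in the Student case. Inequality (3) fails for small $s$ whenever (16) is negative.

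For $g(z)=e^{\sigma z}$ and a Gaussian copula, this happens when $q<\sigma$. This proves (b).

For $g=\theta_\gamma\circ S_\nu$, formula (15), which also holds at $\gamma=0$, shows that (16) is negative when

$$(1+\gamma)\lambda_\nu(q)>\frac{2q}{1+q^2/\nu}.\tag{17}$$

The Gaussian case is read as $\nu=\infty$. With $\gamma=0$, it becomes $\lambda(q)>2q$. The function $\lambda(q)-2q$ is decreasing, and $\lambda(0.61)=1.2225\ldots>1.22$. Since $\bar\Phi(0.61)<0.271$, this proves (a).

For (c), let $\gamma\ge1$. Condition (17) is clear when $q\le0$. For $z>0$, the function $f_\nu(z)(1+z^2/\nu)/z$ vanishes at infinity and has derivative $-f_\nu(z)(1+z^{-2})$. It therefore exceeds $S_\nu(z)$. Hence $\lambda_\nu(q)>q/(1+q^2/\nu)$, and (17) holds for every $q$. ∎

## REFERENCES

[1] Q. Wang, Y. Guan, and J. Wang, "A chance-constrained two-stage stochastic program for unit commitment with uncertain wind power output," *IEEE Transactions on Power Systems*, vol. 27, pp. 206–215, 2012.

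[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, "Coherent measures of risk," *Mathematical Finance*, vol. 9, pp. 203–228, 1999.

[3] P. Pinson, H. Madsen, H. A. Nielsen, G. Papaefthymiou, and B. Klöckl, "From probabilistic forecasts to statistical scenarios of short-term wind power production," *Wind Energy*, vol. 12, pp. 51–62, 2009.

[4] P. Embrechts, A. McNeil, and D. Straumann, "Correlation and dependence in risk management: Properties and pitfalls," in *Risk Management: Value at Risk and Beyond*. Cambridge University Press, 2002.

[5] R. Ibragimov, "Portfolio diversification and value at risk under thick-tailedness," *Quantitative Finance*, vol. 9, pp. 565–580, 2009.

[6] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probability Theory and Related Fields*, vol. 126, pp. 184–202, 2003.

[7] J. Daníelsson, B. N. Jorgensen, G. Samorodnitsky, M. Sarma, and C. G. de Vries, "Fat tails, VaR and subadditivity," *Journal of Econometrics*, vol. 172, pp. 283–291, 2013.

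[8] Y. Chen, K. C. Cheung, H. K. Ling, Q. Tang, and S. C. P. Yam, "Asymptotic diversification of Value-at-Risk with heterogeneous tails," arXiv:2611.41694, 2026.

[9] F. Gach and S. Hochgerner, "On the asymptotic shape of quantile surfaces," arXiv:2609.31345, 2026.

[10] Y. Chen, P. Embrechts, and R. Wang, "An unexpected stochastic dominance: Pareto distributions, dependence, and diversification," *Operations Research*, vol. 73, 2025.

[11] Y. Chen, L. Lin, and R. Wang, "Universal Value-at-Risk superadditivity," arXiv:2606.22884, 2026.

[12] V. Vovk and R. Wang, "Combining p-values via averaging," *Biometrika*, vol. 107, pp. 791–808, 2020.

[13] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, vol. 53, pp. 281–301, 1983.

[14] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces, 9*. Birkhäuser, 1994.

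[15] N. Gozlan, M. Madiman, C. Roberto, and P.-M. Samson, "Deviation inequalities for convex functions motivated by the Talagrand conjecture," arXiv:1706.08688, 2017.

[16] W. R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[17] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, vol. 30, pp. 207–216, 1975.

[18] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Annals of Mathematical Statistics*, vol. 24, pp. 130–132, 1953.

[19] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in *Proceedings of IEEE MILCOM*, 1991.

[20] H. Föllmer and A. Schied, "Convex measures of risk and trading constraints," *Finance and Stochastics*, vol. 6, pp. 429–447, 2002.
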